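# A Short Convergence Proof for the Burke–Xu Predictor–Corrector Method for LCP

Claude

*Autonomous unpublished manuscript*

**Abstract** Burke and Xu proved that their non-interior predictor–corrector method for the $P_0$ linear complementarity problem is globally linearly convergent when a neighborhood of the central path is bounded and the inverse Jacobians are uniformly bounded on it. Under strict complementarity they also proved that the smoothing parameter converges quadratically. We give a short, self-contained proof of both results, for any choice of norm. One inequality for lengths of vectors in the plane controls the Newton steps. The slices of the neighborhood are nested and their diameters tend to zero, which gives existence and uniqueness of the solution and convergence of the iterates together. The proof assumes only the $P_0$ property and the bound on the inverse Jacobians. Neither boundedness of the neighborhood nor strict complementarity has to be assumed.

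**Key Words** linear complementarity, smoothing methods, predictor–corrector methods, rate of convergence

## 1 INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* is the following.

**LCP$(q,M)$:** Find $z=(x,y)\in\mathbb R^n\times\mathbb R^n$ such that
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1.1}$$

Non-interior path-following methods treat this problem by means of the Chen–Harker–Kanzow–Smale smoothing map $\Phi$ [4, 10, 14], with components
$$\Phi_i(z,\mu)=x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2},\qquad i=1,\dots,n. \tag{1.2}$$
We have $\Phi(z,0)=2\min(x,y)$. For $\mu>0$, squaring shows that
$$\Phi_i(z,\mu)=0\iff x_i>0,\quad y_i>0,\quad x_iy_i=\mu^2. \tag{1.3}$$
The zeros of $\Phi$ with $\mu>0$ and $y=Mx+q$ form the *central path*.

Building on [1], Burke and Xu introduced a predictor–corrector method for following this path, first for monotone problems [3] and then for $P_0$ matrices and arbitrary norms [2]. The main result of [2] is its Theorem 4.1, which establishes global linear convergence to the unique solution under two hypotheses, (A) and (B), recalled in Section 4. Theorem 4.2 of [2] adds local quadratic convergence under strict complementarity. Related path-following methods for linear and conic programs are studied in [6, 7].

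The analysis in [2] uses a concavity lemma and a uniqueness theorem from [3], a Hessian bound of Qi and Sun [12], and line search theory for convex composite functions. It then carries out two second-order Taylor expansions and sums the step lengths to show that the iterates form a Cauchy sequence. A Hessian bound and a Cauchy sequence argument also underlie the later extension by Hien and Chua [8] of the method of Chen and Xiu [5].

The proof given here does without these tools. It has three parts.

1. Each $\Phi_i$ is a linear function minus the length of a vector in the plane. Its linearization error is therefore explicit, and is bounded by means of $2ab\le a^2+b^2$. This shows that the method is well defined and, under (B), gives the linear rate.
2. The slices of the neighborhood are nested, and under (B) they have diameter $O(\mu)$. They therefore shrink to a single point, which is both the unique solution and the limit of the iterates. Hypothesis (A) becomes a consequence of (B).
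3. The error of the predictor is governed by the linearization error at the solution. That error is zero in every component with $x_i^*=y_i^*=0$, so the quadratic rate needs no strict complementarity.

Several ingredients come from earlier work. The algorithm, the neighborhood, the invariance of the sign of $\Phi$, and the way residual bounds are turned into step size bounds are due to Burke and Xu. They also show that every slice contains the solution set and display nested slices in an example [2, Section 2]. The quadratic upper bound for a Euclidean length is the one behind Weiszfeld's method [15]. Our diameter estimate adapts the path-lifting proof of Hadamard's global inverse function theorem; see [11, Section 5.3]. Comparing the Newton point directly with the solution is standard for semismooth and smoothing Newton methods [8, 13], and fast local convergence without strict complementarity is known for other smoothing algorithms [9, 13].

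Section 2 treats the slices and the map $\Phi$. Section 3 recalls the algorithm and analyzes one iteration. The convergence theorems are proved in Section 4.

We write $\Lambda=\{(x,y):y=Mx+q\}$, and $S$ for the solution set of (1.1). The vector of ones is $e$, and inequalities between vectors are componentwise. The Euclidean length of $w\in\mathbb R^2$ is $|w|$. For matrices, $\|\cdot\|_\infty$ is the operator norm induced by the maximum norm. A $P_0$ *matrix* is a square matrix with no negative principal minor.

## 2 THE SLICES OF THE NEIGHBORHOOD

Fix any norm $\|\cdot\|$ on $\mathbb R^n$, and positive constants $n_l,n_u$ with
$$n_l\|v\|_\infty\le\|v\|\le n_u\|v\|_\infty\qquad(v\in\mathbb R^n).$$
For $\beta>0$ and $\mu\ge0$, define the closed set
$$\mathcal N(\beta,\mu)=\{z\in\Lambda:\ \Phi(z,\mu)\le0,\ \|\Phi(z,\mu)\|\le\beta\mu\}. \tag{2.1}$$
For $\mu>0$ these are the *slices* of [2], and $\mathcal N(\beta,0)=S$.

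With a point $\zeta=(z,\mu)$ we associate the plane vectors $w_i=(x_i-y_i,\,2\mu)$, so that
$$\Phi_i(\zeta)=x_i+y_i-|w_i|.$$
As a function of $\mu\ge0$, the length $|w_i|$ is nondecreasing and has Lipschitz constant $2$. Hence
$$0\le\Phi(z,\nu)-\Phi(z,\mu)\le2(\mu-\nu)e\qquad(0\le\nu\le\mu). \tag{2.2}$$

**Lemma 2.1** *Let $\beta\ge2n_u$. Then $\mathcal N(\beta,\nu)\subseteq\mathcal N(\beta,\mu)$ for $0\le\nu\le\mu$, and $\bigcap_{\mu>0}\mathcal N(\beta,\mu)=S$.*

**Proof.** If $z\in\mathcal N(\beta,\nu)$, then (2.2) gives $\Phi(z,\mu)\le0$ and
$$\|\Phi(z,\mu)\|\le\beta\nu+2n_u(\mu-\nu)\le\beta\mu.$$
In particular, $S$ lies in every slice. Conversely, a point in every slice satisfies $\Phi(z,0)=0$ by continuity. ∎

For $\zeta=(z,\mu)$ with $\mu>0$ and any $\tilde\zeta=(\tilde z,\tilde\mu)$, denote the linearization error by
$$E(\zeta,\tilde\zeta)=\Phi(\zeta)+\Phi'(\zeta)(\tilde\zeta-\zeta)-\Phi(\tilde\zeta).$$

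**Lemma 2.2** *If $w_i$ and $\tilde w_i$ are the vectors associated with $\zeta$ and $\tilde\zeta$, then*
$$0\ \le\ E_i(\zeta,\tilde\zeta)=|\tilde w_i|-\frac{w_i^T\tilde w_i}{|w_i|}\ \le\ \frac{2}{|w_i|}\Big(\|\tilde z-z\|_\infty^2+(\tilde\mu-\mu)^2\Big). \tag{2.3}$$

**Proof.** The identity holds because the gradient of $|w|$ is $w/|w|$. The lower bound is the Cauchy–Schwarz inequality. For the upper bound, $2|w_i||\tilde w_i|\le|w_i|^2+|\tilde w_i|^2$ gives
$$2|w_i|E_i\le|\tilde w_i-w_i|^2\le4\|\tilde z-z\|_\infty^2+4(\tilde\mu-\mu)^2.\qquad∎$$

For $\mu>0$, the Jacobian of $z\mapsto(Mx-y+q,\ \Phi(z,\mu))$ is
$$J(z,\mu)=\begin{bmatrix}M&-I\\ I-G&I+G\end{bmatrix},\qquad G=\operatorname{diag}\Big(\frac{x_i-y_i}{|w_i|}\Big).$$
The diagonal entries of $G$ lie in $(-1,1)$. The $P_0$ property enters only through the next lemma. It is well known (see [4, 10]), and we include the proof.

**Lemma 2.3** *Let $M$ be a $P_0$ matrix and $\mu>0$. Then $J(z,\mu)$ is nonsingular for every $z$, and $\Phi(\cdot,\mu)$ has at most one zero in $\Lambda$.*

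**Proof.** For a positive diagonal matrix $D$, expansion in principal minors of $M$ gives $\det(M+D)\ge\det D>0$.

If $J(z,\mu)(u,v)=0$, then $v=Mu$ and $(M+D)u=0$ with $D=(I+G)^{-1}(I-G)$. Hence $u=v=0$.

If $z,\tilde z\in\Lambda$ are zeros of $\Phi(\cdot,\mu)$, then (1.3) gives $M(x-\tilde x)=y-\tilde y=-D(x-\tilde x)$ with $D=\operatorname{diag}(\mu^2/(x_i\tilde x_i))$. Hence $z=\tilde z$. ∎

## 3 THE PREDICTOR–CORRECTOR ALGORITHM

Let $M$ be a $P_0$ matrix. For $\mu>0$ and $\sigma\in[0,1]$, define the Newton direction $d=d(z,\mu,\sigma)$ by
$$J(z,\mu)\,d=\begin{bmatrix}0\\-\Phi(z,\mu)+\sigma\mu\,\partial_\mu\Phi(z,\mu)\end{bmatrix}. \tag{3.1}$$
Thus $d$ is parallel to $\Lambda$, and $\Phi'(z,\mu)(d,-\sigma\mu)=-\Phi(z,\mu)$. In this notation the method reads as follows.

**The Algorithm** (Burke and Xu [2, 3])

**Step 0** (Initialization). Choose $\mu_0>0$, $\beta>2n_u$ and $z^0\in\mathcal N(\beta,\mu_0)$. Choose $\bar\sigma,\alpha_1,\alpha_2\in(0,1)$, and set $k=0$.

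**Step 1** (Predictor). Let $p^k=z^k+d(z^k,\mu_k,1)$. If $\Phi(p^k,0)=0$, stop, since $p^k\in S$. Otherwise, call $\nu>0$ *rejected* if
$$\|\Phi(p^k,\nu)\|>\beta\nu.$$
If $\mu_k$ is rejected, set $\hat z^k=z^k$ and $\eta_k=1$. If it is not, set $\hat z^k=p^k$ and $\eta_k=\alpha_1^s$, where $s\ge0$ is the least integer for which $\alpha_1^{s+1}\mu_k$ is rejected. In either case set $\hat\mu_k=\eta_k\mu_k$.

**Step 2** (Corrector). Let $\hat d^k=d(\hat z^k,\hat\mu_k,\bar\sigma)$. Let $\hat\lambda_k$ be the largest $\lambda\in\{1,\alpha_2,\alpha_2^2,\dots\}$ with
$$\|\Phi(\hat z^k+\lambda\hat d^k,(1-\bar\sigma\lambda)\hat\mu_k)\|\le(1-\bar\sigma\lambda)\beta\hat\mu_k. \tag{3.2}$$
Set $z^{k+1}=\hat z^k+\hat\lambda_k\hat d^k$ and $\mu_{k+1}=(1-\bar\sigma\hat\lambda_k)\hat\mu_k$. Increase $k$ by one and go to Step 1.

**Theorem 3.1** *Let $M$ be a $P_0$ matrix, and let $z^k\in\mathcal N(\beta,\mu_k)$ with $\mu_k>0$. Unless the algorithm stops with $p^k\in S$, both searches terminate, and*
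$$\hat z^k\in\mathcal N(\beta,\hat\mu_k),\qquad z^{k+1}\in\mathcal N(\beta,\mu_{k+1}),\qquad 0<\mu_{k+1}<\hat\mu_k\le\mu_k.$$
*In particular, the algorithm is well defined. Moreover, for every $C\ge\|J(\hat z^k,\hat\mu_k)^{-1}\|_\infty$,*
$$\hat\lambda_k\ge\bar\lambda(C):=\min\Big\{1,\ \frac{\alpha_2(1-\bar\sigma)\beta}{n_u\Gamma}\Big\},\qquad\text{where }\ \Gamma=C^2\Big(\frac\beta{n_l}+2\bar\sigma\Big)^2+\bar\sigma^2. \tag{3.3}$$

**Proof.** All steps are parallel to $\Lambda$, so all points generated lie in $\Lambda$. For $d=d(z,\mu,\sigma)$ and $\lambda\in[0,1]$, Lemma 2.2 and $|w_i|\ge2\mu$ give
$$\Phi(z+\lambda d,(1-\sigma\lambda)\mu)=(1-\lambda)\Phi(z,\mu)-E,\qquad 0\le E\le\frac{\lambda^2}{\mu}\big(\|d\|_\infty^2+\sigma^2\mu^2\big)e. \tag{3.4}$$

For the predictor, take $\sigma=\lambda=1$ in (3.4). Then $\Phi(p^k,0)\le0$, so by (2.2) we have $\Phi(p^k,\nu)\le0$ for all $\nu\ge0$. If $\Phi(p^k,0)\ne0$, every sufficiently small $\nu$ is rejected, by continuity. Step 1 therefore ends with $0<\hat\mu_k\le\mu_k$ and $\hat z^k\in\mathcal N(\beta,\hat\mu_k)$.

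For the corrector, take $(z,\mu,\sigma)=(\hat z^k,\hat\mu_k,\bar\sigma)$. Since $\|\partial_\mu\Phi\|_\infty\le2$ by (2.2), equation (3.1) gives $\|d\|_\infty\le C(\beta/n_l+2\bar\sigma)\mu$. By (3.4), the vector $\Phi(z+\lambda d,(1-\bar\sigma\lambda)\mu)$ is nonpositive and has norm at most
$$(1-\lambda)\beta\mu+\lambda^2n_u\Gamma\mu.$$
Hence (3.2) holds for every $\lambda\in[0,1]$ with $\lambda n_u\Gamma\le(1-\bar\sigma)\beta$. Backtracking by the factor $\alpha_2$ thus ends with a step satisfying (3.3), and $z^{k+1}\in\mathcal N(\beta,\mu_{k+1})$ with $0<\mu_{k+1}<\hat\mu_k$. ∎

## 4 CONVERGENCE

The two hypotheses of [2] are stated there for all positive $\beta$ and $\mu_0$. We state them only for the values chosen in Step 0.

**Hypothesis (A):** The set $\bigcup_{0<\mu\le\mu_0}\mathcal N(\beta,\mu)$ is bounded.

**Hypothesis (B):** There is a $C>0$ such that $\|J(z,\mu)^{-1}\|_\infty\le C$ whenever $0<\mu\le\mu_0$ and $z\in\mathcal N(\beta,\mu)$.

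In [2], uniqueness of the solution under (A) and (B) is quoted from [3] and traced to an argument of Kanzow. Here uniqueness, Hypothesis (A) and the convergence of the iterates all come from Lemma 2.1 and the following estimate.

**Proposition 4.1** *Let $M$ be a $P_0$ matrix, assume (B), and set $K=2C\beta/n_l$. If $0<\mu\le\mu_0$, then $\|z-\tilde z\|_\infty\le K\mu$ for all $z,\tilde z\in\mathcal N(\beta,\mu)$.*

**Proof.** Given $z\in\mathcal N(\beta,\mu)$, keep $\mu$ fixed and follow the Newton flow
$$\dot u=d(u,\mu,0),\qquad u(0)=z.$$
Its right-hand side is smooth on $\mathbb R^{2n}$ by Lemma 2.3. The trajectory lies in $\Lambda$ and satisfies $\frac{d}{dt}\Phi(u,\mu)=-\Phi(u,\mu)$, so
$$\Phi(u(t),\mu)=\exp(-t)\,\Phi(z,\mu).$$
It therefore stays in $\mathcal N(\beta,\mu)$ for $t\ge0$, and (B) gives $\|\dot u(t)\|_\infty\le\exp(-t)\,C\beta\mu/n_l$. Thus its length is at most $K\mu/2$. It follows that $u(t)$ exists for all $t\ge0$ and converges to a zero of $\Phi(\cdot,\mu)$ in $\Lambda$ within distance $K\mu/2$ of $z$. By Lemma 2.3, the trajectory from $\tilde z$ converges to the same zero. ∎

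**Theorem 4.1** (Global Linear Convergence) *Let $M$ be a $P_0$ matrix and assume (B). Then LCP$(q,M)$ has a unique solution $z^*$. Either the algorithm stops at $z^*$, or for all $k\ge0$,*
$$z^k\in\mathcal N(\beta,\mu_k),\qquad \mu_k=\mu_0\prod_{j<k}(1-\bar\sigma\hat\lambda_j)\eta_j,\qquad \hat\lambda_k\ge\bar\lambda:=\bar\lambda(C), \tag{4.1}$$
*and*
$$\mu_k\le(1-\bar\sigma\bar\lambda)^k\mu_0,\qquad \|z^k-z^*\|_\infty\le K\mu_k. \tag{4.2}$$

**Proof.** The set $S$ lies in every slice, so by Proposition 4.1 it has at most one point. If the algorithm stops, it has found that point.

Otherwise, Theorem 3.1 and the update rules give (4.1), and hence the first bound in (4.2). The sets $\mathcal N(\beta,\mu_k)$ are then nonempty, closed and nested, with diameters at most $K\mu_k\to0$. They therefore have a common point $z^*$, which belongs to $S$ by Lemma 2.1. Both $z^k$ and $z^*$ lie in $\mathcal N(\beta,\mu_k)$, which gives the second bound. ∎

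**Remark.** The step size bound in [2, (4.4)] is (3.3) with $n_u\Gamma$ replaced by the larger number
$$n_u\big(2C^2(\beta/n_l+2\bar\sigma)^2+\bar\sigma^2\big)+\bar\sigma(1-\bar\sigma)\beta.$$
Thus Theorem 4.1 contains [2, Theorem 4.1], including its explicit constant.

**Theorem 4.2** (Local Quadratic Convergence) *Let $M$ be a $P_0$ matrix and assume (B). If the algorithm does not stop, then $\mu_{k+1}=O(\mu_k^2)$.*

**Proof.** Put $\zeta^k=(z^k,\mu_k)$ and $E^k=E(\zeta^k,(z^*,0))$. The linearization of $\Phi$ at $\zeta^k$ takes the value $0$ at $(p^k,0)$ and the value $E^k$ at $(z^*,0)$. Subtracting, and using $p^k,z^*\in\Lambda$, we obtain
$$J(z^k,\mu_k)(z^*-p^k)=\begin{bmatrix}0\\E^k\end{bmatrix}.$$

Apply Lemma 2.2 with $\tilde w_i=(x_i^*-y_i^*,0)$. If $\tilde w_i=0$, the identity in (2.3) gives $E_i^k=0$. Otherwise the vectors $w_i^k$ associated with $\zeta^k$ converge to $\tilde w_i\ne0$, and (4.2) gives
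$$0\le E_i^k\le\frac{2(K^2+1)\mu_k^2}{|w_i^k|}=O(\mu_k^2).$$
By (B), there is therefore a constant $L$ with $\|p^k-z^*\|_\infty\le L\mu_k^2$ for all $k$.

The map $\Phi(z,0)=2\min(x,y)$ vanishes at $z^*$ and has Lipschitz constant $2$ in the maximum norm. With (2.2), this yields
$$\|\Phi(p^k,\nu)\|\le2n_u(L\mu_k^2+\nu)\qquad(\nu\ge0).$$
Every rejected $\nu$ thus satisfies $(\beta-2n_u)\nu<2n_uL\mu_k^2$. In Step 1, either $\hat\mu_k$ or $\alpha_1\hat\mu_k$ is rejected. Hence
$$\mu_{k+1}\le\hat\mu_k\le\frac{2n_uL}{\alpha_1(\beta-2n_u)}\,\mu_k^2.\qquad∎$$

**Remarks.**

- Hypothesis (B) does not imply strict complementarity, so Theorem 4.2 covers problems that [2, Theorem 4.2] does not. For $M=I$, the matrix $J$ splits into $2\times2$ blocks with bounded entries and determinant $2$, so (B) holds. Yet $x_i^*=y_i^*=0$ whenever $q_i=0$.

- Burke and Xu note that linear convergence does not require $\beta>2n_u$. This also follows here if (B) is assumed for every $\beta$, as in [2]. Theorem 3.1 and Proposition 4.1 use only $\beta>0$. For $\beta\le2n_u$, apply the intersection argument to the sets $\mathcal N(2n_u,\mu_k)\supseteq\mathcal N(\beta,\mu_k)$. Only the constant $K$ changes.

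- The one-factorization variant in [2] discards the predictor when $s=0$ and skips the corrector when $s\ge1$. Under (B), each iteration then multiplies $\mu_k$ by at most $\max\{\alpha_1,1-\bar\sigma\bar\lambda\}$, and either $\hat\mu_k$ or $\alpha_1\hat\mu_k$ is still rejected. The same proofs give (4.2) with this ratio, as well as the quadratic rate.

Theorem 3.1 also yields the remaining convergence result of [2], in which (B) is not assumed.

**Theorem 4.3** *Let $M$ be a $P_0$ matrix and assume (A). If the algorithm does not stop, then $\mu_k$ decreases to $0$, the sequence $\{z^k\}$ is bounded, and all its accumulation points solve LCP$(q,M)$.*

**Proof.** By Theorem 3.1 and Lemma 2.1, $\mu_k$ decreases to some $\bar\mu\ge0$, and all $z^k$ and $\hat z^k$ lie in the compact set $\mathcal N(\beta,\mu_0)$. If $\bar\mu>0$, the continuous map $J^{-1}$ is bounded on $\mathcal N(\beta,\mu_0)\times[\bar\mu,\mu_0]$. Then (3.3) keeps $\hat\lambda_k$ away from zero, which forces $\mu_k\to0$, a contradiction. So $\bar\mu=0$. Since the slices are closed and nested, every accumulation point of $\{z^k\}$ lies in all of them, and hence in $S$. ∎
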